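# Optimal resampling penalties for mixing data: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lerasle showed that block-resampling penalties select, for β- or τ-mixing data, a density estimator whose loss is asymptotically that of the oracle. We give a short proof of both oracle inequalities, with the same or smaller constants. It uses neither Talagrand's inequality, nor an exponential inequality for U-statistics, nor a coupling lemma. A stopping time reduces all the concentration estimates to the scalar Bernstein inequality, which is proved here in the form needed.

**Key words:** Density estimation, oracle inequality, resampling penalty, stopping time, weak dependence.

**Mathematics Subject Classification:** 62G07, 62G09, 60G42.

## 1 Introduction

Resampling penalties were introduced by Arlot [Arl09] as a data-driven way to select a model. Lerasle proved that they are asymptotically optimal in least-squares density estimation, first for independent data [Ler12] and then for mixing data [Ler09], [Ler11]. For independent data, related results were later obtained for $V$-fold penalties by Arlot & Lerasle [AL16] and for kernel estimators by Lerasle, Magalhães & Reynaud-Bouret [LMR16]. All these works rely on strong concentration theorems for a quadratic functional of the data.

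This note proves the main results of [Ler09] on resampling penalties, Theorems 3.1 and 3.2 there, from first principles. We begin with the statistical problem.

### 1.1 Least-squares estimators

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real process, observed at times $1,\dots,n$. Its marginal law $P$ has a density $s\in L^2(\mu)$ with respect to a given measure $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\mu)$, $\|\cdot\|_\infty$ for the supremum norm, and $Pt=\mathbb E\,t(X_1)$.

A model is a closed linear subspace $S_m$ of $L^2(\mu)$, with a finite or countable orthonormal basis $(\psi_\lambda)_{\lambda\in m}$ and unit ball $B_m$. The projection of $s$ onto $S_m$ and its least-squares estimator are

$$s_m=\sum_{\lambda\in m}(P\psi_\lambda)\psi_\lambda,\qquad \hat s_{A,m}=\sum_{\lambda\in m}(P_A\psi_\lambda)\psi_\lambda,$$

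where $P_A$ is the empirical measure defined in Section 2.1.

### 1.2 Model selection

Given models $(S_m)_{m\in\mathcal M_n}$ and a penalty, the selected estimator is

$$\tilde s=\hat s_{A,\hat m},\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\mathrm{Crit}(m),\qquad \mathrm{Crit}(m)=\|\hat s_{A,m}\|^2-2P_A\hat s_{A,m}+\mathrm{pen}(m).\tag{1}$$

The goal is to bound $\|s-\tilde s\|^2$ by $1+o(1)$ times $\inf_m\|s-\hat s_{A,m}\|^2$.

The error $\hat s_{A,m}-s_m$ is a sum of centered vectors $Z_k$, one for each block of data. The difficulty is to show that the cross term $\sum_{j\ne k}\langle Z_j,Z_k\rangle$ is negligible compared with the risk. For independent blocks this term is a martingale, whose increments are small as long as the partial sums $Z_1+\dots+Z_k$ stay in a ball. Conversely, the partial sums stay in that ball as long as the martingale is small and $\sum_k\|Z_k\|^2$ is close to its mean. Stopping at the exit time of the ball turns these two remarks into a proof.

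Section 2 describes the procedure and the assumption. The theorems are stated in Section 3, compared with earlier work in Section 4 and proved in Section 5. The Appendix, which the proofs do not use, justifies two points in the statements.

## 2 The estimation procedure

### 2.1 Blocks

Let $n=2pq$, with integers $p\ge2$ and $q\ge1$. For $k=1,\dots,p$, put $I_k=\{2(k-1)q+1,\dots,(2k-1)q\}$ and $A_k=(X_i)_{i\in I_k}$. For a function $t$, put

$$L_qt(x_1,\dots,x_q)=\frac1q\sum_{i=1}^qt(x_i),\qquad P_At=\frac1p\sum_{k=1}^pL_qt(A_k),\qquad \nu_A=P_A-P.$$

### 2.2 Resampling penalties

Let $(W_1,\dots,W_p)$ be exchangeable and independent of the data. Put $w_k=W_k-p^{-1}\sum_jW_j$ and suppose that $v_W^2=\mathrm{Var}(w_1)$ is positive and finite. With $\mathbb E^W$ the expectation over the weights, the resampling penalty is

$$\mathrm{pen}(m)=\frac2{v_W^2}\sum_{\lambda\in m}\mathbb E^W\Big[\Big(\frac1p\sum_{k=1}^pw_kL_q\psi_\lambda(A_k)\Big)^2\Big].\tag{2}$$

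### 2.3 Measures of dependence

We equip $\mathbb R^j$ with the distance $\sum_i|x_i-y_i|$ and write $\mathrm{Lip}$ for the Lipschitz seminorm. For a σ-algebra $\mathcal G$ and a random element $Y$, let

$$\beta(\mathcal G,Y)=\mathbb E\sup_B|\mathbb P_{Y|\mathcal G}(B)-\mathbb P_Y(B)|,\qquad \tau(\mathcal G,Y)=\mathbb E\sup_{\mathrm{Lip}(f)\le1}|\mathbb P_{Y|\mathcal G}(f)-\mathbb P_Y(f)|.$$

In the second formula, $Y$ is an integrable random vector. With $\mathcal G=\sigma(X_i,\,i\le0)$, the coefficients of Volkonskiĭ & Rozanov [VR59] and of Dedecker & Prieur [DP05] are

$$\beta_q=\beta\big(\mathcal G,(X_i)_{i\ge q}\big),\qquad \tau_q=\sup_{j\ge1}\ \sup_{q\le i_1<\dots<i_j}\frac1j\,\tau\big(\mathcal G,(X_{i_1},\dots,X_{i_j})\big).$$

The process is β-mixing, or τ-mixing, if the corresponding sequence tends to 0.

### 2.4 Main assumption

For $m,m'\in\mathcal M_n$, let

$$D_m=q\sum_{\lambda\in m}\mathrm{Var}\big(L_q\psi_\lambda(A_1)\big),\qquad R_m=n\|s-s_m\|^2+2D_m,$$

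$$v^2_{m,m'}=q\sup_t\mathrm{Var}\big(L_qt(A_1)\big),\qquad e_{m,m'}=\frac qp\sup_t\|t\|_\infty^2,$$

where both suprema run over $t\in S_m+S_{m'}$ with $\|t\|\le1$. Let $N_j$ be the number of models with $R_m\in[j,j+1)$, and let

$$\omega_m=(1+N_{\lfloor R_m\rfloor})(1+R_m),\qquad l_{m,m'}=\ln(\omega_m\omega_{m'})+(\ln n)^\gamma.$$

**[V']** *For some $\gamma>1$ and some positive sequence $\epsilon_n\to0$, these quantities are finite and satisfy, for all $n$ and all $m,m'\in\mathcal M_n$,*

$$v^2_{m,m'}\,l_{m,m'}\le\epsilon_n^2\,(R_m\vee R_{m'}),\qquad e_{m,m'}\,l_{m,m'}^2\le\epsilon_n^4\,(R_m\vee R_{m'}).$$

In short, $\big((v^2/R)^2\vee(e/R)\big)\,l^2\le\epsilon_n^4$. This is Assumption [V'] as it is stated in Section 5.1 of [Ler09] and used in the proofs there. It also matches Assumption [V] of [Ler12]. In Section 2.4 of [Ler09] the square on $l$ is missing. That is a misprint: the Appendix shows that both theorems are false without the square.

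## 3 Main results

In both theorems, $\tilde s$ is defined by (1) and (2), and $\epsilon_0=1/1320$. The first one is a bound in probability.

**Theorem 3.1** *Suppose that* **[V']** *holds and that the process is β-mixing. There is a constant $C$, depending only on $\gamma$ and the sequence $(\epsilon_n)$, such that*

$$\mathbb P\Big(\|s-\tilde s\|^2>(1+110\epsilon_n)\inf_{m\in\mathcal M_n}\|s-\hat s_{A,m}\|^2\Big)\le Ce^{-\frac12(\ln n)^\gamma}+p\beta_q.\tag{3}$$

*Whenever $\epsilon_n\le\epsilon_0$, one can take $C=1$.*

The second one is a bound in expectation. It involves the mixing complexity

$$MC_n=\sum_{m\in\mathcal M_n}\Big(\Big\|\sum_{\lambda\in m}|\psi_\lambda|\Big\|_\infty\sup_{\lambda\in m}\mathrm{Lip}(\psi_\lambda)+\|s\|\,|\mathcal M_n|\sup_{t\in B_m}\mathrm{Lip}(t)\Big).$$

**Theorem 3.2** *Suppose that* **[V']** *holds and that the process is τ-mixing. There is a constant $C$, depending only on $\gamma$ and the sequence $(\epsilon_n)$, such that*

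$$\mathbb E\|s-\tilde s\|^2\le(1+110\epsilon_n)\,\mathbb E\inf_{m\in\mathcal M_n}\|s-\hat s_{A,m}\|^2+Ce^{-\frac12(\ln n)^\gamma}+44\,\tau_qMC_n.\tag{4}$$

*Whenever $\epsilon_n\le\epsilon_0$, one can take $C=11$.*

**Comments:**

- These are Theorems 3.1 and 3.2 of [Ler09], with 110 in place of 160 in (4). The density may be unbounded, and the models may be infinite-dimensional and not nested.
- As in the proofs of [Ler09], $C$ is numerical for large $n$ and is enlarged to cover the finitely many other values. The Appendix shows that this enlargement must depend on $(\epsilon_n)$.
- The proof also works for the penalty $4D_m/n$ suggested by the slope heuristic; see the remark after Lemma 5.1. The other results of [Ler09] on that heuristic are not considered here.

## 4 Comparison with previous proofs

### 4.1 Concentration

The proof in [Ler09] imports from [Ler12] upper and lower deviation bounds for $\|\hat s_{A,m}-s_m\|^2$ and for a degenerate U-statistic. These rest on Talagrand's inequality [Tal96]. It then derives ten uniform estimates, five in probability and five in expectation.

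The later papers [AL16] and [LMR16] concern independent data, bounded densities and finite collections, and they also import their concentration results. The argument of [LMR16] needs only Bernstein's inequality and the U-statistic inequality of Giné, Latała & Zinn [GLZ00] and Houdré & Reynaud-Bouret [HRB03]. However, that inequality is itself proved with Talagrand's. Here only Bernstein's inequality remains. It is used at one deviation level per pair of models, and no tail bound has to be integrated.

The ingredients have precedents. Formula (6) for the penalty is due to Lerasle [Ler12]. Lemma 5.2 is a weak form of the martingale Bernstein inequality of Freedman [Fre75]. The martingale structure of the cross term is classical: it is used in [HRB03], and in Ziemann's proof of the Hanson–Wright inequality [Zie25]. The idea of expanding a squared norm, truncating its martingale part and checking afterwards that the truncation was inactive comes from the work of Dani, Hayes & Kakade [DHK08] on linear bandits; see also Zhou, Gu & Szepesvári [ZGS21]. These authors use it to bound a norm from above. Our observation is that, with a radius given by the risk, it bounds the cross term on both sides with exactly the precision that a leading constant $1+O(\epsilon_n)$ requires.

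### 4.2 Dependence

In [Ler09], the coupling lemmas of [Vie97] and [DP05] are applied to three families of statistics. Here all the errors are collected in a single variable $\Delta$, so only the expectation of one function of the blocks has to be compared with its value under independence. Lemma 5.4 does this directly from the definitions. Its β part is classical, see [VR59] and Yu [Yu94]. Its τ part is the dual form of the coupling of [DP05].

## 5 Proofs

### 5.1 Notations

Fix $n$ and put

$$\epsilon=\epsilon_n\wedge\epsilon_0,\qquad r_m=\frac{R_m}n,\qquad \mathcal L_m=\|s-\hat s_{A,m}\|^2,\qquad z_k(t)=\frac{L_qt(A_k)-Pt}p.$$

Thus $\nu_A=\sum_kz_k$. When a pair $(m,m')$ is fixed, we write

$$r=r_m\vee r_{m'},\qquad l=l_{m,m'},\qquad a=\sqrt8\,\epsilon_n^2/l.$$

Note that $l\ge1$, since $n\ge4$. For $t\in S_m+S_{m'}$, the relation $n=2pq$ and **[V']** give

$$z_k(t)^2\le\frac{8e_{m,m'}}n\|t\|^2\le a^2r\|t\|^2,\qquad p\,\mathbb E z_k(t)^2\le\frac{2v^2_{m,m'}}n\|t\|^2\le\frac{2\epsilon_n^2r}l\|t\|^2.\tag{5}$$

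For a fixed model $m$, let $Z_k=\sum_{\lambda\in m}z_k(\psi_\lambda)\psi_\lambda$ be the vector of $S_m$ such that $\langle Z_k,t\rangle=z_k(t)$ for all $t\in S_m$. By (5) with $m'=m$, we have $\|Z_k\|^2\le a^2r$. Let

$$Q_m=\sum_k\|Z_k\|^2,\qquad U_m=\sum_{j\ne k}\langle Z_j,Z_k\rangle,\qquad \xi_m=Q_m-\frac{2D_m}n.$$

By the definition of $D_m$, we have $\mathbb EQ_m=2D_m/n\le r_m$.

The $w_k$ are exchangeable and sum to zero. Hence $\mathbb Ew_k=0$, $\mathbb Ew_k^2=v_W^2$, and $\mathbb Ew_jw_k=-v_W^2/(p-1)$ for $j\neq k$. It follows that

$$\mathrm{pen}(m)=\frac2{v_W^2}\,\mathbb E^W\Big\|\sum_kw_kZ_k\Big\|^2=2Q_m-\frac2{p-1}U_m.\tag{6}$$

Since $\hat s_{A,m}-s_m=\sum_kZ_k$, both $\|\hat s_{A,m}-s_m\|^2$ and $\nu_A(\hat s_{A,m}-s_m)$ equal $Q_m+U_m$. Moreover $\mathrm{Crit}(m)+\|s\|^2=\mathcal L_m-2\nu_A(\hat s_{A,m})+\mathrm{pen}(m)$. Therefore

$$\mathcal L_m=r_m+\xi_m+U_m,\tag{7}$$

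$$\mathrm{Crit}(m)+\|s\|^2=\mathcal L_m-2\nu_A(s_m)-\frac{2p}{p-1}U_m.\tag{8}$$

We collect the error terms by setting

$$G_{m,m}=|\xi_m|\vee|U_m|,\qquad G_{m,m'}=|\nu_A(s_m-s_{m'})|\quad(m\ne m'),$$

$$\Delta=\sup_{m,m'\in\mathcal M_n}\big(G_{m,m'}-10\epsilon\,(r_m\vee r_{m'})\big)_+.$$

Finally, $\|s_m-s_{m'}\|\le\|s-s_m\|+\|s-s_{m'}\|\le2\sqrt r$. With (5) and $\|Z_k\|^2\le a^2r$, this gives the crude deterministic bound

$$G_{m,m'}\le(2pa\vee p^2a^2)\,r.\tag{9}$$

### 5.2 Technical lemmas

Lemma 5.1 reduces both theorems to a control of $\Delta$. Lemmas 5.2 and 5.3 provide it for independent blocks, and Lemma 5.4 removes the independence.

**Lemma 5.1** *For every realization of the data,*

$$\mathcal L_{\hat m}\le(1+110\epsilon)\inf_{m\in\mathcal M_n}\mathcal L_m+11\Delta.$$

**Proof:** We may assume that $\Delta<\infty$ and consider only those $m$ with $\mathcal L_m\le\mathcal L_{\hat m}$. Put $r=r_m\vee r_{\hat m}$ and $g=10\epsilon r+\Delta$, so that $G_{m,m}$, $G_{\hat m,\hat m}$ and $G_{m,\hat m}$ are at most $g$. Since $\mathrm{Crit}(\hat m)\le\mathrm{Crit}(m)$ and $2p/(p-1)\le4$, (8) gives

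$$\mathcal L_{\hat m}\le\mathcal L_m+2g+4g+4g=\mathcal L_m+10g.$$

By (7), $r\le\mathcal L_{\hat m}+2g\le\mathcal L_m+12g$. Hence $g\le10\epsilon\mathcal L_m+120\epsilon g+\Delta$. As $120\epsilon\le1/11$, we get $10g\le110\epsilon\mathcal L_m+11\Delta$. ∎

*Remark.* With $\mathrm{pen}(m)=4D_m/n$, the last term of (8) becomes $-2\xi_m-2U_m$. Its absolute value is again at most $4G_{m,m}$, so the lemma, and with it both theorems, hold for this penalty too.

**Lemma 5.2** *Let $u\ge0$ and $l>0$. Let $d_1,\dots,d_p$ be martingale differences for a filtration $(\mathcal F_k)$, with*

$$|d_k|\le\frac{2u}l,\qquad p\,\mathbb E(d_k^2\mid\mathcal F_{k-1})\le\frac{10u^2}l.$$

*Then $\mathbb P\big(|\sum_kd_k|>10u\big)\le2e^{-5l/2}$.*

**Proof:** The case $u=0$ is trivial. Otherwise let $\theta=\pm l/(2u)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E(e^{\theta d_k}\mid\mathcal F_{k-1})\le1+5l/(2p)$. Thus $\mathbb Ee^{\theta\sum_kd_k}\le e^{5l/2}$, and Markov's inequality gives $\mathbb P(\theta\sum_kd_k>5l)\le e^{-5l/2}$. ∎

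From now on, $A_1^*,\dots,A_p^*$ are independent copies of $A_1$, and $\Delta^*$ is the variable $\Delta$ computed from these blocks.

**Lemma 5.3** *If $\epsilon_n\le\epsilon_0$, then $\mathbb P(\Delta^*>0)$ and $\mathbb E\Delta^*$ are both at most $e^{-\frac12(\ln n)^\gamma}$.*

**Proof:** All variables in this proof are computed from the independent blocks, and $\mathcal F_k=\sigma(A_1^*,\dots,A_k^*)$. The bounds of Section 5.1 still apply, since they involve only the law of one block. Fix $(m,m')$ and put $u=\epsilon r$. Here $\epsilon=\epsilon_n$, so $a^2=8\epsilon^4/l^2\le\frac45\epsilon^2/l^2$. We first prove that

$$\mathbb P(G_{m,m'}>10u)\le4e^{-5l/2}.\tag{10}$$

Let $t_k\in S_m+S_{m'}$ be $\mathcal F_{k-1}$-measurable, with $\|t_k\|^2\le5r$. By independence and (5), the variables $d_k=z_k(t_k)$ satisfy the assumptions of Lemma 5.2. Hence

$$\mathbb P\Big(\Big|\sum_kz_k(t_k)\Big|>10u\Big)\le2e^{-5l/2}.\tag{11}$$

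*The linear term.* If $m\ne m'$, then (10) follows from (11) with $t_k=s_m-s_{m'}$. Suppose now that $m=m'$.

*The diagonal term.* We have $0\le\|Z_k\|^2\le a^2r\le\epsilon u/l$, and so $p\,\mathbb E\|Z_k\|^4\le(\epsilon u/l)\,\mathbb EQ_m\le u^2/l$. Lemma 5.2 with $d_k=\|Z_k\|^2-\mathbb E\|Z_k\|^2$ gives

$$\mathbb P(|\xi_m|>10u)\le2e^{-5l/2}.\tag{12}$$

*The cross term.* Let $T_0=0$ and $T_k=Z_1+\dots+Z_k$. Let $\sigma$ be the first $k\le p$ such that $\|T_k\|^2>5r/4$, with $\sigma=p$ if there is none. The vector $t_k=2T_{k-1}\mathbf 1_{\{k\le\sigma\}}$ is $\mathcal F_{k-1}$-measurable and satisfies $\|t_k\|^2\le5r$. So (11) applies to

$$M=\sum_{k=1}^pz_k(t_k)=2\sum_{k=1}^\sigma\langle T_{k-1},Z_k\rangle.$$

By (11) and (12), we have $|M|\vee|\xi_m|\le10u$ with probability at least $1-4e^{-5l/2}$. On this event,

$$\|T_\sigma\|^2=\sum_{k=1}^\sigma\|Z_k\|^2+M\le Q_m+10u\le r+20u\le\frac{5r}4.$$

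Thus the threshold is never crossed. Hence $\sigma=p$ and $M=U_m$, which proves (10).

*Summation over the models.* Since $N(1+N)^{-3/2}\le1/2$ for all $N\ge0$,

$$\sum_m\omega_m^{-3/2}\le\sum_{j\ge0}\frac{N_j}{(1+N_j)^{3/2}(1+j)^{3/2}}\le\frac32.$$

Using $(\ln n)^\gamma\ge\ln n$, we deduce that

$$\Sigma:=\sum_{m,m'}\omega_m\omega_{m'}\,e^{-5l_{m,m'}/2}\le\frac94e^{-\frac52(\ln n)^\gamma}\le\frac9{4n^2}e^{-\frac12(\ln n)^\gamma}.$$

By (10), $\mathbb P(\Delta^*>0)\le4\Sigma$. Since $a\le1$ and $2\le p\le n/2$, (9) gives $G_{m,m'}\le p^2r\le n\,\omega_m\omega_{m'}/4$. Together with (10), this yields $\mathbb E\Delta^*\le n\Sigma$. Both claims follow, because $n\ge4$. ∎

**Lemma 5.4** *Let $F:(\mathbb R^q)^p\to\mathbb R$ be measurable, and let $\delta=\mathbb EF(A_1,\dots,A_p)-\mathbb EF(A_1^*,\dots,A_p^*)$.*

1. *If $0\le F\le1$, then $\delta\le p\beta_q$.*
2. *If $X_1$ is integrable and $F$ is $K$-Lipschitz in each block, then $\delta\le Kpq\,\tau_q$.*

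**Proof:** Put $F_k(x_1,\dots,x_k)=\mathbb EF(x_1,\dots,x_k,A_{k+1}^*,\dots,A_p^*)$. The blocks $A_1,\dots,A_{k-1}$ are measurable with respect to $\mathcal G_k=\sigma(X_i,\ i\le\min I_k-q)$. With $f_k=F_k(A_1,\dots,A_{k-1},\cdot)$, we therefore have

$$\delta=\sum_{k=1}^p\mathbb E\big[F_k(A_1,\dots,A_k)-F_{k-1}(A_1,\dots,A_{k-1})\big]=\sum_{k=1}^p\mathbb E\big[\mathbb P_{A_k|\mathcal G_k}(f_k)-\mathbb P_{A_k}(f_k)\big].$$

In the first case $f_k$ takes values in $[0,1]$, so the $k$-th term is at most $\beta(\mathcal G_k,A_k)$. In the second case $f_k$ is $K$-Lipschitz, so this term is at most $K\tau(\mathcal G_k,A_k)$. By stationarity, $\beta(\mathcal G_k,A_k)\le\beta_q$ and $\tau(\mathcal G_k,A_k)\le q\tau_q$. ∎

### 5.3 Proof of Theorem 3.1

By Lemma 5.1, the event in (3) is contained in $\{\Delta>0\}$. If $\epsilon_n\le\epsilon_0$, Lemma 5.4 with $F=\mathbf 1_{\{\Delta>0\}}$ and Lemma 5.3 give

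$$\mathbb P(\Delta>0)\le\mathbb P(\Delta^*>0)+p\beta_q\le e^{-\frac12(\ln n)^\gamma}+p\beta_q.$$

Only finitely many $n$ have $\epsilon_n>\epsilon_0$, and (3) is trivial for them once $C\ge e^{\frac12(\ln n)^\gamma}$. ∎

### 5.4 Proof of Theorem 3.2

By Lemma 5.1, it suffices to bound $11\,\mathbb E\Delta$ by the last two terms of (4). We may assume that $MC_n<\infty$.

Suppose first that $\epsilon_n\le\epsilon_0$. Put $H_m=\|\sum_{\lambda\in m}|\psi_\lambda|\|_\infty$ and $\Lambda_m=\sup_{\lambda\in m}\mathrm{Lip}(\psi_\lambda)$. In the basis $(\psi_\lambda)$, the coordinates of each $Z_j$ have $\ell^1$ norm at most $2H_m/p$. Move the $k$-th block by a distance $h$, and let $Z_k'$ be the new value of $Z_k$. Each coordinate of $Z_k-Z_k'$ is at most $\Lambda_mh/(pq)$ in absolute value. The changes in $\xi_m$ and $U_m$ are therefore, respectively,

$$|\langle Z_k-Z_k',Z_k+Z_k'\rangle|\le\frac{4H_m\Lambda_m}{p^2q}\,h,\qquad 2\Big|\Big\langle Z_k-Z_k',\sum_{j\ne k}Z_j\Big\rangle\Big|\le\frac{4H_m\Lambda_m}{pq}\,h.$$

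The change in $\nu_A(s_m)$ is at most $\mathrm{Lip}(s_m)h/(pq)$, and $\mathrm{Lip}(s_m)\le\|s\|\sup_{t\in B_m}\mathrm{Lip}(t)$. So every $G_{m,m'}$ is Lipschitz in each block with constant $4MC_n/(pq)$. The same is true of $\Delta$, which is finite since $\mathbb E\Delta^*<\infty$. Lemmas 5.4 and 5.3 give

$$\mathbb E\Delta\le\mathbb E\Delta^*+4\tau_qMC_n\le e^{-\frac12(\ln n)^\gamma}+4\tau_qMC_n,$$

which proves (4) with $C=11$.

Now let $n$ be one of the finitely many integers with $\epsilon_n>\epsilon_0$. Since $l\ge1\vee\ln(1+nr)$ and $p\le n$, the factor $2pa\vee p^2a^2$ in (9) is at most a bounded function of $r$ that depends only on $(n,\epsilon_n)$ and tends to 0 as $r\to\infty$. Pairs with $r$ above some threshold, depending only on $(n,\epsilon_n)$, thus contribute nothing to $\Delta$. By (9) again, $\Delta$ is bounded by a constant depending only on $(n,\epsilon_n)$. Enlarging $C$ gives (4) for these $n$ too. ∎

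## 6 Appendix

We show that the square on $l$ in **[V']** and the dependence of $C$ on $(\epsilon_n)$ are both necessary.

Let $\mu$ be the law of $\sum_{j\ge1}(1+\eta_j)3^{-j}$, where the $\eta_j$ are independent symmetric signs. On the Cantor set, the $j$-th sign is a Lipschitz function of the point. Extend it to a Lipschitz function $\psi_j:\mathbb R\to[-1,1]$. The functions $1,\psi_1,\psi_2,\dots$ are orthonormal in $L^2(\mu)$.

Let the $X_i$ be independent with law $\mu$, so that $s=1$ and $\beta_1=\tau_1=0$. Take $\gamma=2$, $q=1$ and $p=n/2$ even. Put $\alpha_j=P_A\psi_j$ for $1\le j\le4^p$. The vectors $(\psi_j(A_k))_{k\le p}$ are independent and uniform on $\{-1,1\}^p$, so a given sign pattern is missed with probability $(1-2^{-p})^{4^p}\le e^{-2^p}$. Hence the event

$$\Omega_n=\big\{\max_j\alpha_j^2=1,\ \min_j\alpha_j^2=0\big\}$$

has probability at least $1-2e^{-2^p}$.

For both collections below, $MC_n<\infty$, $l=O(n)$, $v^2=1$, $e\le3/p$, $\nu_A(s_j)=0$ and $U_j=\alpha_j^2-1/p$. The loss $\mathcal L_j$ equals $\alpha_j^2$ up to an additive constant. By (8), the selected model maximizes $\alpha_j^2$.

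**The square on $l$.** Take $S_j=\mathrm{span}(\psi_j)$ for $j\le4^p$. Then $R_j=n+2$ and $\mathcal L_j=1+\alpha_j^2$. The misprinted condition $\big((v^2/R)^2\vee(e/R)\big)\,l\le\epsilon_n^4$ holds with $\epsilon_n=O(n^{-1/4})$. On $\Omega_n$, however, the selected loss is 2 and the smallest loss is 1. So no oracle inequality with leading constant tending to 1 and vanishing remainder holds, in probability or in expectation.

**The constant $C$.** Take $S_j=\mathrm{span}(1,\psi_j)$ for $j\le4^p$. Then $R_j=2$ and $\mathcal L_j=\alpha_j^2\le1$, and the inequalities of **[V']** hold with $\epsilon_n=O(\sqrt n)$. On $\Omega_n$, the selected loss is 1 and the smallest loss is 0. For any given $C$, (3) and (4) therefore fail at some large $n$, even with 160 in place of 110. Using this collection at that single $n$, and the one model $\mathrm{span}(\psi_1)$ at all other sample sizes, gives a sequence of collections satisfying **[V']**. Hence no constant $C$ works for all sequences $(\epsilon_n)$.
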